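# Consistency of Particle Geometric-Average Fusion via Truncation

Claude

*Autonomous unpublished manuscript*

***Abstract*—Particle geometric-average fusion (PGAF) estimates integrals under the weighted geometric average of several densities that are known only through weighted samples. Saucan, Elvira, Varshney, and Win introduced eight PGAF methods and proved their consistency by a case-by-case variance analysis. This article gives one short proof for all eight. Each estimator is compared with an average of bounded, conditionally independent terms, so its variance is never computed. The proof assumes a bounded kernel, bounded local importance weights, and the usual bandwidth conditions. Regularized proposals also need the kernel integrability that defines them, and sample recycling needs Lebesgue-integrable local weight functions. These assumptions are weaker than the original ones. The conclusion is stronger: the mean absolute error vanishes, uniformly over measurable test functions bounded by one.**

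***Index Terms*—Information fusion, multiple importance sampling, kernel density estimate, consistency, truncation.**

## I. Introduction

The weighted geometric average is a standard rule for merging the probability densities held by the agents of a network [2]. When the agents hold only weighted particles, the rule cannot be applied directly. Saucan, Elvira, Varshney, and Win [1] smooth each particle set with a kernel and use the geometric average of the smoothed densities as the target of multiple importance sampling (MIS) [3], [4]. Their main result [1, Thm. VI.3] states that the eight resulting PGAF methods are consistent.

The difficulty is that all fused weights depend on the same random target. The proposals may be random too, and two methods evaluate the target at the particles from which it was built. The proof in [1] first establishes asymptotic unbiasedness. It then expands the variance and treats its diagonal and cross terms method by method, using lemmas from a supplement. For recycled particles it also proves uniform integrability through four patterns of coinciding indices. We know of no other proof of this theorem.

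The tools used below have precedents. Truncated weights were studied in [5], and Chatterjee and Diaconis [6] used truncation to bound the mean absolute error of importance sampling (IS). The closest result to our truncation step is [7, Thm. 4.3(c)], which applies their bound to a known target and one random proposal that approximates it in $L^1$. In PGAF the target is itself estimated, and the proposals need not approach it. Our treatment of the kernel estimates adapts the classical $L^1$ argument [8], [9] to weighted samples. The partition of unity behind the MIS weights comes from [3]. Leaving one point out of a kernel estimate is also standard; see [10] for its use in numerical integration.

In this work, we combine these tools around one comparison function: the exact target, cut off at $N^{1/4}$ times the smallest proposal density, where $N$ is the number of particles. The argument has three features.

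1. *No cross terms:* the random target is replaced by the comparison function using first moments only. The new summands are bounded and conditionally independent.
2. *One proof:* the proposal families enter through one lower bound, and recycling changes one term of one kernel estimate.
3. *No separate bias analysis:* asymptotic unbiasedness and consistency both follow from convergence in mean.

Sections II–V give the notation, the model, the objective, and the methods. Section VI states the results, Section VII gives an example, and Section VIII concludes. The Appendix contains the complete proof, which uses no result from [1] or its supplement.

## II. Notation

Integrals are over $\mathbb R^d$ with respect to the Lebesgue measure $\lambda$ unless indicated otherwise. Expectation and variance are $\mathbb E$ and $\mathbb V$, and $a_+\triangleq\max\{a,0\}$. Random quantities denoted by Latin letters are set in sans serif. For a deterministic or jointly measurable random function $u$ on $\mathbb R^d$, let

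$$\|u\|\triangleq\mathbb E\int|u|\,d\lambda .$$

This is the norm of $L^1(\mathbb P\otimes\lambda)$. A quotient with zero denominator is read as zero. Limits are as $N\to\infty$ unless stated otherwise, and dependence on $N$ is often suppressed.

## III. System Model

There are $M\ge2$ agents. Agent $m$ has a posterior density $p_m$, a local proposal density $q_m$ that is positive wherever $p_m$ is, and the weight function $w_m\triangleq p_m/q_m$. It draws particles $\mathsf x_m^{(1)},\dots,\mathsf x_m^{(N)}$ from $q_m$ and assigns them the weights $\mathsf w_m^{(n)}\triangleq w_m(\mathsf x_m^{(n)})$.

All local particles are independent. Independence between agents is implicit in [1], where the proofs for recycling use it. Here it is needed only for recycling.

## IV. Objective Statement

Fix $c_1,\dots,c_M\in(0,1)$ with sum one, and put

$$f\triangleq\prod_{m=1}^M p_m^{c_m},\qquad Z\triangleq\int f\,d\lambda .$$

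As in [1], we assume $Z>0$. Since $f\le\sum_m c_mp_m$, we have $Z\le1$. The fused density is $f/Z$, and the objective is to estimate

$$I(\varphi)\triangleq\frac1Z\int\varphi f\,d\lambda$$

for bounded test functions $\varphi$.

## V. Particle GAF Elements and Methods

All constructions in this section are those of [1, Sec. V].

### A. The Target

Given a kernel $K$ and a bandwidth $h=h_N>0$, let $K_h(x)\triangleq h^{-d}K(x/h)$ and

$$\hat{\mathsf p}_m(x)\triangleq\frac1N\sum_{n=1}^N\mathsf w_m^{(n)}K_h\big(x-\mathsf x_m^{(n)}\big),\qquad \mathsf f^N\triangleq\prod_{m=1}^M\hat{\mathsf p}_m^{\,c_m}. \tag{1}$$

### B. Proposal Families

The fusion center uses densities $\pi_1,\dots,\pi_M$ from one of three families.

- `P1` (local): $\pi_m=q_m$.
- `P2` (mollified): $\pi_m=q_m*K_h$.
- `P3` (regularized): with $\kappa_m\triangleq\int K^{c_m}d\lambda$,

$$\pi_m(x)=\frac{\sum_{n}\big[\mathsf w_m^{(n)}K\big((x-\mathsf x_m^{(n)})/h\big)\big]^{c_m}}{h^d\,\kappa_m\sum_{n}\big[\mathsf w_m^{(n)}\big]^{c_m}} . \tag{2}$$

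Formula (2) is [1, Eq. (9)] with the powers of $h$ collected. If all weights of agent $m$ vanish, we set $\pi_m=q_m$ in `P3`.

### C. Sampling Methods

Fix $r_1,\dots,r_M>0$ with sum one, and let $r\triangleq\min_m r_m$. The fused particles $\mathsf y_1,\dots,\mathsf y_N$ carry indices $\mathsf i_1,\dots,\mathsf i_N\in\{1,\dots,M\}$. Let $\rho_m$ be the fraction of indices equal to $m$.

- `S1` (categorical): the indices are i.i.d. with probabilities $r_m$ and are independent of the local particles. Given the indices and the local particles, the $\mathsf y_n$ are independent with densities $\pi_{\mathsf i_n}$.
- `S2` (recycling, with `P1` only): $\mathsf y_n=\mathsf x_{\mathsf i_n}^{(j_n)}$, where the pairs $(\mathsf i_n,j_n)$ are deterministic and distinct, and $\rho_m\to r_m$ for all $m$.

### D. Weighting Schemes

The weight of $\mathsf y_n$ is $\mathsf f^N(\mathsf y_n)/\psi_{\mathsf i_n}(\mathsf y_n)$, with one of two denominators.

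- `W1` (direct): $\psi_m=\pi_m$.
- `W2` (mixture): $\psi_m=\sum_\ell r_\ell\pi_\ell$.

The proof uses only the following properties, which are immediate for both schemes:

$$\psi_m\ge r\pi_m,\qquad \psi_m\ge\min_\ell\pi_\ell,\qquad \sum_m r_m\frac{\pi_m}{\psi_m}=1\ \text{ on }\ \Big\{\min_\ell\pi_\ell>0\Big\}. \tag{3}$$

### E. Estimators

There are six methods with `S1` and two with `S2`. For each, the $Z$-normalized and self-normalized estimators are

$$\mathsf I^N(\varphi)\triangleq\frac1{ZN}\sum_{n=1}^N\varphi(\mathsf y_n)\frac{\mathsf f^N(\mathsf y_n)}{\psi_{\mathsf i_n}(\mathsf y_n)},\qquad \bar{\mathsf I}^N(\varphi)\triangleq\frac{\mathsf I^N(\varphi)}{\mathsf I^N(1)} . \tag{4}$$

The unknown constant $Z$ cancels in the second estimator.

## VI. Convergence Results

In the following assumptions, $B$ is a finite constant and $m$ ranges over all agents.

- H.1: $K$ is a Borel probability density with $K\le B$.
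- H.2: $h_N\to0$ and $Nh_N^d\to\infty$.
- H.3: $p_m\le Bq_m$.
- H.4 (for `P3` only): $\kappa_m<\infty$.
- H.5 (for `S2` only): $\int w_m\,d\lambda<\infty$.

**Theorem 1 (Convergence in mean):** Consider any of the eight PGAF methods. Assume H.1–H.3, together with H.4 if the method uses `P3` and H.5 if it uses `S2`. Then

$$\sup_{|\varphi|\le1}\mathbb E\big|\mathsf I^N(\varphi)-I(\varphi)\big|\to0,\qquad \sup_{|\varphi|\le1}\mathbb E\big|\bar{\mathsf I}^N(\varphi)-I(\varphi)\big|\to0,$$

where the suprema are over Borel functions. □

**Corollary 1 (Asymptotic unbiasedness and consistency):** Under the same assumptions, for every bounded Borel $\varphi$, both estimators in (4) are asymptotically unbiased and converge in probability to $I(\varphi)$. □

*Remark 1:* Corollary 1 contains Theorems VI.1, VI.2, and VI.3 of [1], which concern bounded continuous $\varphi$. All three assume conditions A.1(a)–A.3(b) of that article. These comprise H.1–H.3 and four conditions that we do not use:

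- $K$ is symmetric;
- $|x|^dK(x)\to0$ as $|x|\to\infty$;
- $\sum_N\exp(-\alpha Nh_N^d)<\infty$ for all $\alpha>0$;
- each $p_m$ is continuous almost everywhere.

Theorem VI.1 of [1] adds H.4 for `P3`, and Theorem VI.2 adds H.5 for `S2`. The additional hypotheses of Theorem VI.3 are compared with ours in Table I. Its condition $\sup p_m/q_m^2<\infty$ bounds $w_m$ by a multiple of $q_m$, and so implies H.5. □

**TABLE I.** Additional hypotheses for consistency. Those involving $k$ are imposed for all $N$, with all pairs $m,k$ under `W1` and with $k=m$ under `W2`.

| Methods | [1, Thm. VI.3] | Theorem 1 |
|---|---|---|
| `P1S1` | $(p_m*K_h)/q_k\in L^1$ | none |
| `P2S1` | $(p_m*K_h)/(q_k*K_h)\in L^1$ | none |
| `P3S1` | H.4 | H.4 |
| `P1S2` | $(p_m*K_h)/q_k\in L^1$ and $\sup p_m/q_m^2<\infty$ | H.5 |

*Remark 2:* The number $N_{\mathrm G}$ of fused particles may differ from $N$, provided that both tend to infinity. The proof is the same, with $N_{\mathrm G}$ in place of $N$ in the averages over fused particles and in the truncation level. □

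## VII. An Example with Infinite Variance

Theorem 1 covers cases that a vanishing-variance argument cannot reach. Take $d=1$, let every $p_m$ and $q_m$ be the standard normal density, and choose $K(x)=e^{-|x|}/2$ and $h_N=N^{-1/5}$. Then H.1–H.3 hold, so `P1S1W1` converges in mean.

However, (1) gives $\mathsf f^N(x)\ge\mathsf a\,e^{-|x|/h}$ for a random $\mathsf a>0$. Given the local particles, each fused weight therefore has second moment $\int(\mathsf f^N)^2/q_1\,d\lambda=\infty$. The weights are nonnegative, so $\mathsf I^N(1)$ has infinite variance for every $N$.

## VIII. Conclusion

Under H.1–H.3, with H.4 for regularized proposals and H.5 for recycling, all eight PGAF methods converge in mean for bounded test functions. A single comparison with a truncated target proves this, and it yields the three convergence theorems of [1] under weaker hypotheses. The truncation belongs to the proof only; the algorithms are unchanged.

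## Appendix: Proofs of Theorems

Write $\bar p_m\triangleq p_m*K_h$. Since $w_mq_m=p_m$, we have $\mathbb E\,\hat{\mathsf p}_m(x)=\bar p_m(x)$, and hence $\|\hat{\mathsf p}_m\|=1$.

We use one inequality twice. Let $u$, $v$, and $u_\ell$ be nonnegative random functions with $\|u_\ell\|=1$. Then

$$\Big\|\big(u^{c_m}-v^{c_m}\big)\prod_{\ell\ne m}u_\ell^{c_\ell}\Big\|\le\|u-v\|^{c_m}. \tag{5}$$

This follows from $|u^{c_m}-v^{c_m}|\le|u-v|^{c_m}$ and Hölder's inequality on $\mathbb P\otimes\lambda$ with exponents $1/c_1,\dots,1/c_M$.

**Lemma 1 (Target):** Under H.1–H.3, the norms $\|\bar p_m-p_m\|$, $\|\hat{\mathsf p}_m-p_m\|$, and $\|\mathsf f^N-f\|$ tend to zero.

*Proof:* Continuity of translation in $L^1$ and dominated convergence give

$$\|\bar p_m-p_m\|\le\int K(z)\,\|p_m(\cdot-hz)-p_m\|\,d\lambda(z)\to0 .$$

Next, $\hat{\mathsf p}_m(x)$ is an average of $N$ i.i.d. variables in $[0,B^2h^{-d}]$ with mean $\bar p_m(x)$. Thus $\mathbb V\,\hat{\mathsf p}_m(x)\le\delta\,\bar p_m(x)$, where $\delta\triangleq B^2/(Nh^d)\to0$. Integrating gives $\mathbb E\int(\hat{\mathsf p}_m-\bar p_m)^2d\lambda\le\delta$.

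Both $p_m$ and $\hat{\mathsf p}_m$ have mass one under $\mathbb P\otimes\lambda$. Hence, for any ball $\mathcal A$, the Cauchy–Schwarz inequality on $\Omega\times\mathcal A$ gives

$$\tfrac12\|\hat{\mathsf p}_m-p_m\|=\|(p_m-\hat{\mathsf p}_m)_+\|\le\int_{\mathcal A^c}p_m\,d\lambda+\|p_m-\bar p_m\|+\sqrt{\delta\,\lambda(\mathcal A)} .$$

Letting $N\to\infty$ and then $\mathcal A\uparrow\mathbb R^d$ proves the second claim.

Finally, change the factors of $\mathsf f^N$ into those of $f$ one at a time. By (5), $\|\mathsf f^N-f\|\le\sum_m\|\hat{\mathsf p}_m-p_m\|^{c_m}\to0$. ⊠

The comparison function is

$$\mathsf g\triangleq\min\{f,\,L\pi_1,\dots,L\pi_M\},\qquad L\triangleq N^{1/4}. \tag{6}$$

**Lemma 2 (Truncation):** Under H.1–H.3, and H.4 for `P3`, we have $\|f-\mathsf g\|\to0$.

*Proof:* Let $u_m$ be $p_m$, $\bar p_m$, or $\hat{\mathsf p}_m$ for `P1`, `P2`, or `P3`, respectively. By Lemma 1, $\|u_m-p_m\|\to0$. We claim that $u_m\le C\pi_m$ for a deterministic constant $C$ that does not depend on $N$ or $m$.

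For `P1` this is H.3, and for `P2` it is H.3 convolved with $K_h$. For `P3`, each bracket $a$ in the numerator of (2) lies in $[0,B^2]$, so $a^{c_m}\ge B^{2c_m-2}a$. These brackets sum to $Nh^d\,\hat{\mathsf p}_m(x)$, while the denominator is at most $h^d\kappa_mNB^{c_m}$. Hence $\hat{\mathsf p}_m\le\kappa_mB^{2-c_m}\pi_m$. This also holds when all weights vanish, since then $\hat{\mathsf p}_m=0$.

Fix $t>0$. Once $L\ge Ct$, we have $L\pi_m\ge tu_m$, and therefore

$$0\le f-\mathsf g=\max_m\,(f-L\pi_m)_+\le\sum_m\big[(f-tp_m)_++t\,|p_m-u_m|\big].$$

It follows that $\limsup\|f-\mathsf g\|\le\sum_m\int(f-tp_m)_+\,d\lambda$. Since $f$ vanishes wherever $p_m$ does, the right side tends to zero as $t\to\infty$ by dominated convergence. ⊠

*Proof of Theorem 1:* Fix a Borel function $\varphi$ with $|\varphi|\le1$, and define

$$\mathsf T(u)\triangleq\frac1N\sum_{n=1}^N\varphi(\mathsf y_n)\frac{u(\mathsf y_n)}{\psi_{\mathsf i_n}(\mathsf y_n)},$$

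so that $Z\,\mathsf I^N(\varphi)=\mathsf T(\mathsf f^N)$. Under `S1`, let $\mathcal G$ be the $\sigma$-field generated by the indices and the local particles. Under `S2`, let $\mathcal G$ be trivial. In both cases $\mathsf i_n$, $\pi_m$, $\psi_m$, and $\mathsf g$ are $\mathcal G$-measurable. Given $\mathcal G$, the $\mathsf y_n$ are independent with densities $\pi_{\mathsf i_n}$.

*Step 1: The truncated average.* By (3) and (6), the summands of $\mathsf T(\mathsf g)$ are at most $L$ in absolute value. The conditional variance of $\mathsf T(\mathsf g)$ given $\mathcal G$ is thus at most $L^2/N=N^{-1/2}$. All proposals are positive on $\{\mathsf g>0\}$, so the identity in (3) gives

$$\mathbb E\{\mathsf T(\mathsf g)\mid\mathcal G\}=\sum_m\rho_m\int\varphi\,\mathsf g\,\frac{\pi_m}{\psi_m}\,d\lambda=\int\varphi\,\mathsf g\,d\lambda+\sum_m(\rho_m-r_m)\int\varphi\,\mathsf g\,\frac{\pi_m}{\psi_m}\,d\lambda .$$

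Using $\pi_m/\psi_m\le1/r$ and $\int\mathsf g\,d\lambda\le Z\le1$, we obtain

$$\mathbb E\big|\mathsf T(\mathsf g)-Z\,I(\varphi)\big|\le N^{-1/4}+\|f-\mathsf g\|+\frac1r\sum_m\mathbb E|\rho_m-r_m| . \tag{7}$$

The middle term vanishes by Lemma 2. The last term vanishes by definition under `S2`, and because $N\rho_m$ is binomial with parameters $N$ and $r_m$ under `S1`.

*Step 2: Replacing the target.* Since $\psi_m\ge r\pi_m$,

$$\mathbb E\big|\mathsf T(\mathsf f^N)-\mathsf T(\mathsf g)\big|\le\frac1r\max_n D_n,\qquad D_n\triangleq\mathbb E\,\frac{|\mathsf f^N(\mathsf y_n)-\mathsf g(\mathsf y_n)|}{\pi_{\mathsf i_n}(\mathsf y_n)} . \tag{8}$$

Lemmas 1 and 2 give $\|\mathsf f^N-\mathsf g\|\to0$.

- Under `S1`, $\mathsf f^N$ is $\mathcal G$-measurable. Integrating out $\mathsf y_n$ given $\mathcal G$ yields $D_n\le\|\mathsf f^N-\mathsf g\|$.

- Under `S2`, write $\mathsf y_n=\mathsf x_m^{(j)}$. Replace this particle by the evaluation point in (1), that is, put

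$$\mathsf v(x)\triangleq\frac1N\Big[w_m(x)K_h(0)+\sum_{k\ne j}\mathsf w_m^{(k)}K_h\big(x-\mathsf x_m^{(k)}\big)\Big],\qquad \mathsf F\triangleq\mathsf v^{c_m}\prod_{\ell\ne m}\hat{\mathsf p}_\ell^{\,c_\ell}.$$

  Then $\mathsf F(\mathsf y_n)=\mathsf f^N(\mathsf y_n)$, the function $\mathsf F$ is independent of $\mathsf y_n$, and $\mathsf g$ is deterministic. Integrating out $\mathsf y_n$ and applying (5) yields

$$D_n\le\|\mathsf F-\mathsf g\|\le\|\mathsf f^N-\mathsf g\|+\|\mathsf v-\hat{\mathsf p}_m\|^{c_m}.$$

  The functions $\mathsf v$ and $\hat{\mathsf p}_m$ differ in one summand, and $\mathbb E\,\mathsf w_m^{(j)}=1$. By H.2 and H.5,

$$\|\mathsf v-\hat{\mathsf p}_m\|\le\frac1N+\frac{B}{Nh^d}\int w_m\,d\lambda\to0 .$$

In both cases $\max_nD_n\to0$. The bounds (7) and (8) do not depend on $\varphi$, so adding them and dividing by $Z$ proves the first assertion.

*Step 3: Self-normalization.* The fused weights are nonnegative. Hence $|\bar{\mathsf I}^N(\varphi)|\le1$ and $\mathsf I^N(\varphi)=\bar{\mathsf I}^N(\varphi)\,\mathsf I^N(1)$, also when all weights vanish. Therefore

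$$\big|\bar{\mathsf I}^N(\varphi)-\mathsf I^N(\varphi)\big|\le\big|1-\mathsf I^N(1)\big| .$$

The right side tends to zero in mean, by the first assertion applied to the constant function one. This proves the second assertion. ⊠

*Proof of Corollary 1:* By linearity we may assume $|\varphi|\le1$. The absolute bias is at most the mean absolute error, and Markov's inequality gives convergence in probability. ⊠
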